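\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\TV}[1]{\nrm{#1}_{\mathrm{TV}}}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Strong Mixing Rates\\ for $\eta$-Mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
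\maketitle

\begin{abstract}
We determine how Kontorovich's $\eta$-mixing condition for concentration of
measure relates to the classical past--future strong mixing conditions. Every
$\eta$-mixing process on a standard Borel alphabet has $\alpha(k)=O(k^{-1/2})$
and $\rho(k)=O(k^{-1/4})$. Both rates are attained by a nonstationary binary
process that is not $\beta$-mixing. A stationary $\eta$-mixing process is
$\phi$-mixing and satisfies $\sum_k(\alpha(k)+\rho(k)^2)/\sqrt k<\infty$. Our
main result is a matching construction: any monotone rates allowed by these two
constraints are eventually exceeded by a stationary $\eta$-mixing process on
$[0,1]$. In the opposite direction, a monotone bound on $\phi$ or $\psi$ forces
$\eta$-mixing exactly when it is summable.
\end{abstract}

\section{Introduction}
\subsection{Background}
A concentration inequality for dependent variables needs some measure of their
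dependence. The one used by Kontorovich~\cite{K06} is the coefficient
$\bar\eta_{ij}$, the largest effect that a change in $X_i$ can have on the
conditional law of $X_j,X_{j+1},\ldots$ when $X_1,\ldots,X_{i-1}$ are held
fixed. These numbers fill an upper triangular matrix $\Delta_n$ with unit
diagonal. Theorem~7.1 of~\cite{K06} gives
\begin{equation}\label{eq:conc}
\P\{|f-\E f|>t\}\;\le\;2\exp\left(-\frac{t^2}{2n\nrm{\Delta_n}_\infty^2}\right)
\end{equation}
for $1$-Lipschitz $f$ in a class of metrics. The class includes the $\ell_1$
metric on $[0,1]^n$, provided $\P$ has a density. A process is called
\emph{$\eta$-mixing} if $\nrm{\Delta_n}_\infty$ stays bounded. The same
coefficients underlie the inequalities of Samson~\cite{S00} and of Kontorovich
and Ramanan~\cite{KR08}; see~\cite{CCKR07,MW25} for relatives.

Which processes does (\ref{eq:conc}) reach? Samson's estimate
$\bar\eta_{ij}\le2\phi(j-i)$ shows that it reaches all those with summable
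$\phi$-mixing coefficients. Section~5.2 of~\cite{K06} suggests that
$\eta$-mixing is stronger than $\phi$-mixing, and leaves open its relation to
this and to the other conditions in Bradley's survey~\cite{B05}. Kontorovich
later conjectured the converse estimate
\begin{equation}\label{eq:conj}
\tfrac12\sum_{k=1}^{n-1}\phi(k)\;\le\;\nrm{\Delta_n}_\infty ,
\end{equation}
which is recorded as open in~\cite{K08}. That paper, the closest to ours,
constructs measures with prescribed $\bar\eta_{ij}$. It does not estimate their
classical coefficients, and we know of no later work that settles the
comparison.

The table gives the answer. Its middle columns say what $\eta$-mixing implies,
and our examples show that no entry can be improved. The last column says which
positive nonincreasing bounds on a coefficient imply $\eta$-mixing, with or
without stationarity.
\begin{center}
\renewcommand{\arraystretch}{1.2}
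\begin{tabular}{l|l|l|l}
coefficient & any process & stationary process & sufficient bounds\\ \hline
$\alpha$ & $O(k^{-1/2})$ & $\sum\alpha(k)/\sqrt k<\infty$ & none\\
$\rho$ & $O(k^{-1/4})$ & $\sum\rho(k)^2/\sqrt k<\infty$ & none\\
$\beta$ & no decay & $\to0$, at no set rate & none\\
$\phi$ & no decay & $\to0$, at no set rate & the summable ones\\
$I$ & no decay & no decay & none\\
$\psi,\ \psi^*-1,\ 1-\psi'$ & no decay & no decay & the summable ones
\end{tabular}
\end{center}
In particular, (\ref{eq:conj}) is false. Although $\eta$-mixing is defined by
total variation, it imposes no rate on the total variation coefficients $\beta$
and $\phi$. It does impose a polynomial rate on the maximal correlation $\rho$.

Our main result, Theorem~\ref{thm:main}, is the sharpness of the stationary
column, for processes with values in $[0,1]$. The difficult entry is $\rho$.
Its proof needs a stationary rule that marks isolated instants of time and yet
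depends only weakly on each coordinate.

\subsection{Paper outline}
The coefficients are defined in \S\ref{sec:not}. In \S\ref{sec:mart} we prove
the upper bounds and give the nonstationary example. The components of the
stationary examples are built in \S\ref{sec:layers} and \S\ref{sec:clock}, and
assembled in \S\ref{sec:main}. A central limit theorem, time reversal and the
last column of the table are treated in \S\ref{sec:app}, and \S\ref{sec:disc}
lists what remains open. The Appendix takes up two further conjectures
from~\cite{K06} about the matrix $\Delta_n$.

\section{Notation and technicalities}\label{sec:not}
A process $X=(X_i)_{i\ge1}$ takes values in a standard Borel space. We write
$X_i^j=(X_i,\ldots,X_j)$ and $\F_i^j=\sigma(X_i^j)$, with $\F_1^0$ trivial.
Stationarity is meant in the strict sense, and stationary processes are
extended to the index set $\ZZ$. The total variation distance between
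probability measures is normalized to lie in $[0,1]$. The letters $c,C$ denote
positive absolute constants, which may vary between occurrences.

For $i<j$, put
\[
\bar\eta_{ij}=\operatorname*{ess\,sup}_{y,w,w'}
\TV{\calL(X_j^\infty\mid X_1^i=yw)-\calL(X_j^\infty\mid X_1^i=yw')}.
\]
Here $y$ has the law of $X_1^{i-1}$, and $w,w'$ are drawn independently from
$\calL(X_i\mid X_1^{i-1}=y)$. On a countable alphabet this is the supremum over
words $yw,yw'$ of positive probability. The entries of $\Delta_n$ are defined
with $X_j^n$ in place of $X_j^\infty$, and increase to $\bar\eta_{ij}$. Thus
\[
h=h(X):=\sup_i\sum_{j>i}\bar\eta_{ij}=\sup_n\nrm{\Delta_n}_\infty-1,
\]
and $\eta$-mixing means $h<\infty$. Since $\bar\eta_{ij}$ is nonincreasing in
$j$, it is at most $h/(j-i)$. Averaging over $w'$, we obtain for every
$\F_j^\infty$-measurable $g$ with values in $[0,1]$
\begin{equation}\label{eq:incr}
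\bigl|\E[g\mid\F_1^i]-\E[g\mid\F_1^{i-1}]\bigr|\;\le\;\bar\eta_{ij}\;\le\;\frac h{j-i}
\qquad\text{a.s.}
\end{equation}

For $\sigma$-algebras $\calA,\calB$, let $J$ be their joint law on
$\calA\otimes\calB$ and $\Pi$ the product of its marginals. With $A\in\calA$
and $B\in\calB$ ranging over events of positive probability,
\[
\alpha=\sup|\P(A\cap B)-\P(A)\P(B)|,\qquad
\phi=\sup|\P(B\mid A)-\P(B)|,\qquad \beta=\TV{J-\Pi}.
\]
Further, $\rho$ is the maximal correlation between $L_2(\calA)$ and
$L_2(\calB)$, and $I$ is the relative entropy of $J$ with respect to $\Pi$. The
supremum and infimum of $\P(A\cap B)/(\P(A)\P(B))$ are $\psi^*$ and $\psi'$,
and $\psi=\max(\psi^*-1,1-\psi')$. For a process we set
$\alpha(k)=\sup_t\alpha(\F_1^t,\F_{t+k}^\infty)$, and likewise for the others
(with an infimum for $\psi'$). Under stationarity these are the coefficients of
the pair $\F_{-\infty}^0,\F_k^\infty$. We use the standard inequalities
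\[
2\alpha\le\beta\le\phi\le\min(\psi^*-1,1-\psi'),\qquad
|\Cov(f,g)|\le4\alpha\nrm f_\infty\nrm g_\infty ,
\]
the last for $\calA$-measurable $f$ and $\calB$-measurable $g$.

Finally, if $Z$ is $k^{-1/2}$ times a sum of $k$ independent fair signs, then
\begin{equation}\label{eq:sin}
\E[Z\sin Z]=\sqrt k\,\sin(k^{-1/2})\cos^{k-1}(k^{-1/2})\;\ge\;\tfrac12\sin1\;>\;0.4 .
\end{equation}

\section{Strong mixing via martingale differences}\label{sec:mart}
\subsection{An interpolation lemma}
The bounds in (\ref{eq:incr}) are not summable over the lag $j-i$, but their
squares are. This controls $\alpha$ at once. To reach $\rho$ we apply
Marcinkiewicz interpolation to the square function. (Interpolation was used to
compare dependence coefficients by Bradley and Bryc~\cite{BB85}.) We need
Burkholder's inequality~\cite[Theorem~3.1]{Bu73}: the square function $S$ of a
martingale $(M_i)$ satisfies $\lambda\P\{S>\lambda\}\le3\sup_i\E|M_i|$ for all
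$\lambda>0$.

\begin{lem}\label{lem:interp}
Let $\G_0\subset\cdots\subset\G_n$ and $\calB$ be $\sigma$-algebras, with
$\G_0$ trivial, and write $d_ig=\E[g\mid\G_i]-\E[g\mid\G_{i-1}]$. Suppose that
$|d_ig|\le c_i$ a.s.\ for every $\calB$-measurable $g$ with values in $[0,1]$.
If $\eps=(\sum_ic_i^2)^{1/2}$, then
\[
\alpha(\G_n,\calB)\le\eps/2,\qquad \rho(\G_n,\calB)^2\le24\eps .
\]
\end{lem}
\begin{proof}
We may assume $\eps>0$. The map $Sg=(\sum_i(d_ig)^2)^{1/2}$ is subadditive, and
$\E(Sg)^2=\Var\E[g\mid\G_n]$. For $B\in\calB$ this gives
$\Var\P(B\mid\G_n)\le\eps^2$. An indicator has variance at most $1/4$, so the
first claim follows from Cauchy--Schwarz.

Let $g\in L_2(\calB)$ and $\lambda>0$. Let $g_1$ be $g$ clipped to the interval
$[-\frac\lambda{2\eps},\frac\lambda{2\eps}]$. Then $Sg_1\le\lambda$ a.s., whence
\[
\P\{Sg>2\lambda\}\le\P\{S(g-g_1)>\lambda\}
\le\frac3\lambda\,\E\Bigl(|g|-\frac\lambda{2\eps}\Bigr)_+ .
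\]
Therefore
\[
\Var\E[g\mid\G_n]=\int_0^\infty8\lambda\,\P\{Sg>2\lambda\}\,d\lambda
\le24\eps\,\E g^2 .
\]
Taking the supremum over centered $g$ of unit variance proves the second claim.
\end{proof}

\subsection{Arbitrary processes}
\begin{thm}\label{thm:gen}
Every $\eta$-mixing process satisfies, for all $k\ge1$,
\[
\alpha(k)\le\frac h{\sqrt{2k}},\qquad\rho(k)^2\le\frac{34h}{\sqrt k}.
\]
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:interp} to $\G_i=\F_1^i$, $i\le t$, and
$\calB=\F_{t+k}^\infty$. By (\ref{eq:incr}) we can take
$\eps^2\le h^2\sum_{l\ge k}l^{-2}\le2h^2/k$.
\end{proof}

Two small examples show that this is the whole truth without stationarity. They
are also the models for the later constructions.

\begin{thm}\label{thm:binary}
For each $h_0\in(0,1]$ there is a process on $\{0,1\}$ with $h\le h_0$ such
that, for all $k\ge1$,
\[
\min\{\alpha(k),\rho(k)^2\}\ge ch_0/\sqrt k,\qquad\beta(k)=\phi(k)=1 .
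\]
\end{thm}
\begin{proof}
The first block has length $2k$. Its first $2k-1$ bits are fair and
independent. Given them, $X_{2k}=1$ with probability $\theta(1+s)/2$, where
\[
s=\sin\Bigl(k^{-1/2}\sum_{i\le k}(2X_i-1)\Bigr),\qquad\theta=\frac{h_0}{2\sqrt k}.
\]
One bit changes this probability by at most $\theta/\sqrt k$, so the block has
$h\le h_0$. By (\ref{eq:sin}), $\Cov(s,X_{2k})=\theta\,\E s^2/2\ge0.08\,\theta$,
while $\Var X_{2k}\le\theta/2$. Hence $\alpha(k)$ and $\rho(k)^2$ are at least
$c\theta$.

The second block is $(U_N,\ldots,U_1,V_1,\ldots,V_N)$. The $U_l$ are
independent fair bits. Independently for each $l$, we set $V_l=U_l$ with
probability $h_0/(2l)$ and $V_l=0$ otherwise. The row of $U_l$ has $2l-1$
nonzero coefficients, each equal to $h_0/(2l)$, and the row of $V_l$ has none.
So again $h\le h_0$. Let the past end at $U_1$ and the future begin at $V_k$.
The event that $(U_l,V_l)=(0,1)$ for some $l\ge k$ has $J$-measure zero. Its
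$\Pi$-measure is $1-\prod_{l=k}^N(1-h_0/(8l))$, which tends to $1$ as
$N\to\infty$.

Now concatenate independent blocks of both kinds, for all $k$ and $N$.
\end{proof}

\begin{rem}
For the second block, the left side of (\ref{eq:conj}) tends to infinity with
$N$ and the right side is at most $2$. So (\ref{eq:conj}) fails with any
positive constant in place of $\frac12$.
\end{rem}

\subsection{Stationary processes}
\begin{thm}\label{thm:stat}
Every stationary $\eta$-mixing process satisfies $\phi(k)\to0$ and
\[
\sum_{k\ge1}\frac{\alpha(k)}{\sqrt k}\le h,\qquad
\sum_{k\ge1}\frac{\rho(k)^2}{\sqrt k}\le48h .
\]
\end{thm}
\begin{proof}
Put $\eta_l=\liminf_{i\to\infty}\bar\eta_{i,i+l}$. This sequence is
nonincreasing, and $\sum_l\eta_l\le h$ by Fatou's lemma. Let $g$ be
$\F_k^\infty$-measurable with values in $[0,1]$, and let $s\le0$. Shift
(\ref{eq:incr}) so that time $i$ becomes time $s$, and let $i\to\infty$. By
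martingale convergence,
\begin{equation}\label{eq:incr2}
\bigl|\E[g\mid\F_{-\infty}^s]-\E[g\mid\F_{-\infty}^{s-1}]\bigr|\le\eta_{k-s}
\qquad\text{a.s.}
\end{equation}
Theorem~\ref{thm:gen} gives $\alpha(k)\to0$. Hence an event in
$\bigcap_s\F_{-\infty}^s$ is independent of every $\F_t^\infty$, and so of
itself. It follows that $\E[g\mid\F_{-\infty}^s]\to\E g$ a.s.\ as
$s\to-\infty$. Summing (\ref{eq:incr2}) now yields
$\phi(k)\le\sum_{l\ge k}\eta_l\to0$.

Next apply Lemma~\ref{lem:interp} to the trivial $\sigma$-algebra followed by
$\F_{-\infty}^{-N},\ldots,\F_{-\infty}^0$. The first increment is at most
$\phi(N+k)$, and the others obey (\ref{eq:incr2}). Letting $N\to\infty$, we get
\[
\alpha(k)\le\eps_k/2,\qquad\rho(k)^2\le24\eps_k,\qquad
\text{where }\eps_k=\Bigl(\sum_{l\ge k}\eta_l^2\Bigr)^{1/2}.
\]
What remains is a form of Stechkin's inequality. Write
$\eta_l=\sum_{N\ge l}v_N$, so that $v_N\ge0$ and $\sum_NNv_N\le h$. By
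Minkowski's inequality $\eps_k\le\sum_{N\ge k}v_N\sqrt N$. Since
$\sum_{k\le N}k^{-1/2}\le2\sqrt N$, we conclude that
$\sum_k\eps_k/\sqrt k\le2h$.
\end{proof}

\section{Layers}\label{sec:layers}
\subsection{Definition}
Let $(\xi_t)_{t\in\ZZ}$ be i.i.d. Given $\xi$, draw \emph{outputs} $Y_t$
independently from a finite set, with laws
$K_t(\xi)=K(\xi_{t-1},\xi_{t-2},\ldots)$. We call the stationary process
$X_t=(\xi_t,Y_t)$ a \emph{layer}.

The coefficient $\bar\eta_{ij}$ conditions only on times $1,\ldots,i$. An output
$Y_i$ may therefore affect the conditional law of the future indirectly, through
what it reveals about $\xi_0,\xi_{-1},\ldots$ To exclude this, call a layer
\emph{separated} if $Y_1,Y_2,\ldots$ remain conditionally independent when only
$\xi_1^\infty$ is given.

\begin{lem}\label{lem:layer}
A separated layer satisfies
\[
\bar\eta_{ij}\le\sup_{x,x'}\sum_{t\ge j}\TV{K_t(x)-K_t(x')},
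\]
where $x,x'$ range over two-sided sequences that differ only at time $i$.
\end{lem}
\begin{proof}
Given $\xi_1^\infty$, the output $Y_t$ has the law $\bar K_t(\xi_1^{t-1})$
obtained by averaging $K_t$ over $\xi_{-\infty}^0$. So, given $X_1^i$, the
future is generated by drawing a fresh $\xi_{i+1}^\infty$ and then independent
outputs with laws $\bar K_t$. For two values of $X_i$, use the same
$\xi_{i+1}^\infty$ and couple each pair of outputs maximally. The claim follows
from a union bound and the convexity of total variation.
\end{proof}

The \emph{stack} of countably many independent layers $X^{(m)}$ is the process
$X_t=(X^{(m)}_t)_m$. This is the parallel product of~\cite{K08}. Its
conditional laws are products, and so
\begin{equation}\label{eq:stack}
\sup_m\bar\eta_{ij}(X^{(m)})\le\bar\eta_{ij}(X)\le\sum_m\bar\eta_{ij}(X^{(m)}).
\end{equation}
Each of $\alpha,\rho,\beta,\phi,I,\psi^*,1-\psi'$ is at least as large for the
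stack as for any one layer.

\subsection{Copy layers}\label{sec:copy}
Fix a lag $l$, a probability $p\in(0,1)$ and an integer $N\ge2$. Let $\xi_t$ be
uniform on $\{1,\ldots,N\}$. Set $Y_t=\xi_{t-l}$ with probability $p$ and
$Y_t=0$ otherwise. Distinct outputs use distinct inputs, so this layer is
separated. Lemma~\ref{lem:layer} gives $\bar\eta_{ij}\le p\pred{j-i\le l}$, and
hence $h\le lp$.

\section{A Lipschitz clock}\label{sec:clock}
We want a stationary version of the first block in Theorem~\ref{thm:binary}.
Once in about $k$ steps, a statistic of $k$ earlier signs should be reported,
with probability $\theta\approx k^{-1/2}$. Two obvious attempts fail. If a
report may come at any time, then one report predicts the next. If the
opportunities are announced by visible markers, then a single marker has too
much influence. Either way $h$ is of order $\theta k$ instead of
$\theta\sqrt k$. We will let many coordinates choose the time jointly.

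\subsection{Construction}
The next lemma gives a smoothed Rokhlin tower. A time is located by a sequence
of phases whose periods halve, an idea borrowed from Kitaev's phase
estimation~\cite{Ki95}. We compute the finer phases from shorter stretches of
the past, and this makes their total influence summable.

\begin{lem}\label{lem:clock}
Let $k=2^m$. There are an i.i.d.\ sequence $(\zeta_t)_{t\in\ZZ}$, an integer
$L\le Ck$ and a measurable function $W$ with values in $[0,1]$ such that the
variables $w_t=W(\zeta_{t-1},\ldots,\zeta_{t-L})$ have the following properties.
\begin{itemize}
\item[(a)] For every realization, $w_sw_t=0$ whenever $0<|t-s|<k$.
\item[(b)] $\E w_t\ge c/k$.
\item[(c)] Changing $\zeta_{t-l}$ changes $w_t$ by at most $\lambda_l$, where
$(\lambda_l)_{l\ge1}$ is nonincreasing and $\sum_l\lambda_l\le C\sqrt k$.
\end{itemize}
\end{lem}
\begin{proof}
Put $M=m+1$. Define periods $T_0=4k$ and $T_j=2^{M-j}$ for $1\le j\le M$, so
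that $T_1=k$ and $T_M=1$. For a small absolute constant $\delta>0$, fixed below,
let
\[
\delta_j=\delta\,2^{-j/10},\qquad\gamma_j=\delta_j^2/8,\qquad
L_j=\lceil T_j\delta_j^{-5}\rceil\qquad(0\le j\le M).
\]
Then $3T_j\le L_j$ and $L:=2\max_jL_j\le Ck$. Let
$\zeta_t=(\zeta_{t,0},\ldots,\zeta_{t,M})$ have independent components, uniform
on the complex unit circle. With $e(x)=\exp(2\pi\sqrt{-1}\,x)$, define
\[
Z_j(t)=L_j^{-1/2}\sum_{l=1}^{L_j}\zeta_{t-l,j}\,e(l/T_j),\qquad
R_j(t)=\max_{0\le d\le3T_j}\bigl|Z_j(t)-e(d/T_j)Z_j(t-d)\bigr| .
\]
Thus $R_j$ measures how far $Z_j$ has recently been from rotating with period
$T_j$.

Let $\Lambda$ be the set of vectors $(z_j,r_j)_{j=0}^M$ such that
$|z_j|\ge\delta_j$, $0\le r_j\le\gamma_j$, and $z_j=|z_j|e(\tau_j/T_j)$ for
some real numbers $\tau_j$ with
\begin{equation}\label{eq:tau}
|\tau_M|\le\tfrac14,\qquad
|\tau_{j-1}-\tau_j|\le\tfrac12(1-\delta_j)T_j\quad(1\le j\le M).
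\end{equation}
Summing these inequalities gives
\begin{equation}\label{eq:tau2}
|\tau_{j-1}|\le T_j\qquad(1\le j\le M).
\end{equation}
Measure distances in the norm $\max_j\gamma_j^{-1}\max(|z_j|,|r_j|)$, and set
\[
w_t=\Bigl(1-\dist\bigl((Z_j(t),R_j(t))_j,\;\Lambda\bigr)\Bigr)_+ .
\]

\emph{Proof of (a).} Suppose that $w_t>0$ and $w_{t-d}>0$, with $1\le d<k$.
Choose points $(z,r)$ and $(z',r')$ of $\Lambda$ at distance less than $1$ from
the respective vectors. Let $\tau,\tau'$ be their phases, and put
$D_j=\tau_j-\tau_j'-d$. If $d\le3T_j$, then
\[
|z_j-e(d/T_j)z_j'|\le2\gamma_j+R_j(t)\le4\gamma_j .
\]
Both $z_j$ and $z_j'$ have modulus at least $\delta_j$, and
$|e(x)-1|\ge4\dist(x,\ZZ)$. Therefore
\begin{equation}\label{eq:lattice}
d\le3T_j\quad\Longrightarrow\quad\dist(D_j,T_j\ZZ)\le\delta_jT_j/8 .
\end{equation}
We show by induction that $|D_j|\le\delta_jT_j/8$. For $j=0$, (\ref{eq:tau2})
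gives $|D_0|\le3k=\frac34T_0$, so the multiple of $T_0$ in (\ref{eq:lattice})
is zero. Assume the claim for $j-1$. Since $T_{j-1}\le4T_j$, we have
$|D_{j-1}|\le\delta_{j-1}T_j/2$. Then (\ref{eq:tau2}) gives
$d\le2T_j+|D_{j-1}|\le3T_j$, so (\ref{eq:lattice}) applies. By (\ref{eq:tau}),
\[
|D_j|\le|D_{j-1}|+(1-\delta_j)T_j
\le(1-\delta_j+\delta_{j-1}/2)T_j<(1-\delta_j/8)T_j .
\]
Again the multiple is zero, which completes the induction. At $j=M$ we obtain
$d\le|\tau_M|+|\tau_M'|+|D_M|<1$, a contradiction.

\emph{Proof of (b).} The real part of $Z_j(t)$ is a normalized sum of
$L_j\ge\delta_j^{-2}$ bounded i.i.d.\ variables of variance $1/2$. By the
Berry--Esseen theorem, $\P\{|Z_j(t)|<\delta_j\}\le C_0\delta_j$, where $C_0$
does not depend on $\delta$. Moreover,
\[
Z_j(t)-e(d/T_j)Z_j(t-d)=L_j^{-1/2}\sum_{l=1}^d
\Bigl(\zeta_{t-l,j}\,e\bigl(\tfrac l{T_j}\bigr)
-\zeta_{t-L_j-l,j}\,e\bigl(\tfrac{L_j+l}{T_j}\bigr)\Bigr).
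\]
For $d\le3T_j\le L_j$ the summands are independent and centered. Kolmogorov's
maximal inequality gives
$\P\{R_j(t)>\gamma_j\}\le6T_j/(L_j\gamma_j^2)\le384\delta_j$. Fix $\delta$ so
that $(C_0+384)\sum_{j\ge0}\delta\,2^{-j/10}\le\frac12$. With probability at
least $\frac12$, all the conditions on $|Z_j(t)|$ and $R_j(t)$ then hold.

Multiplying the whole sequence $(\zeta_{s,j})_s$ by a unit complex number
preserves its law and fixes $|Z_j(t)|$ and $R_j(t)$. Given all these moduli and
maxima, the arguments of the $Z_j(t)$ are therefore independent and uniform.
Expose them in the order $j=M,\ldots,0$. They admit representatives satisfying
(\ref{eq:tau}) with probability
\[
\frac12\prod_{j=1}^M\frac{(1-\delta_j)T_j}{T_{j-1}}\ge\frac{T_M}{4T_0}=\frac1{16k}.
\]
Hence $\P\{w_t=1\}\ge1/(32k)$.

\emph{Proof of (c).} Changing $\zeta_{t-l}$ moves $Z_j(t)$ and $R_j(t)$ by at
most $4L_j^{-1/2}$, and does not move them if $l>2L_j$. So we may take
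$\lambda_l=\sum_j4\gamma_j^{-1}L_j^{-1/2}\pred{l\le2L_j}$. This is
nonincreasing in $l$, and
\[
\sum_l\lambda_l=64\sum_j\delta_j^{-2}\sqrt{L_j}
\le C\sum_j\sqrt{T_j}\,\delta_j^{-9/2}
\le C\sqrt k\sum_j2^{-j/20}\le C\sqrt k .\qedhere
\]
\end{proof}

\subsection{Clock layers}
\begin{lem}\label{lem:clocklayer}
For $k=2^m$ and $0<\theta<1$ there is a layer with
\[
h\le C_1\theta\sqrt k,\qquad\min\{\alpha(k),\rho(k)^2\}\ge c_1\theta ,
\]
where $c_1,C_1>0$ are absolute constants. Any $2k$ consecutive coordinates of
this layer are independent.
\end{lem}
\begin{proof}
Let $\xi_t=(\zeta_t,u_t)$, where $\zeta$ comes from Lemma~\ref{lem:clock} and
$u$ is an independent sequence of fair signs. Put
\[
s_t=\sin\Bigl(k^{-1/2}\sum_{l=L+2k}^{L+3k-1}u_{t-l}\Bigr).
\]
Let $\nu(\pm1)=\theta/2$ and $\nu(0)=1-\theta$, and give the output the law
\[
K_t(\xi)(y)=\nu(y)(1+y\,w_ts_t),\qquad y\in\{-1,0,1\}.
\]

\emph{The layer is separated.} Condition on all of $\zeta$ and on $u_1^\infty$.
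By Lemma~\ref{lem:clock}(a), those $s_t$ with $w_t>0$ use disjoint sets of
signs. Writing $\bar s_t=\E[s_t\mid u_1^\infty]$, we get
\[
\P\{Y_1^n=y_1^n\mid\zeta,u_1^\infty\}=\prod_{t=1}^n\nu(y_t)(1+y_tw_t\bar s_t).
\]
For $t\le L+2k$ we have $\bar s_t=0$, by symmetry. For larger $t$, the variable
$w_t$ is a function of $\zeta_1^{t-1}$. So each factor depends on
$\xi_1^\infty$ alone. This proves both separation and the last assertion of the
lemma.

\emph{The upper bound.} Let $x,x'$ differ only at time $i$, and put $N=L+3k$.
Then
\[
\TV{K_t(x)-K_t(x')}=\frac\theta2\,|w_ts_t-w_t's_t'|
\le\frac\theta2\bigl(\lambda_{t-i}+2k^{-1/2}\bigr)\qquad(t>i).
\]
The left side vanishes unless $t\le i+N$ and one of $w_t,w'_t$ is positive. By
Lemma~\ref{lem:clock}(a), there are at most $2\lceil N/k\rceil\le C$ such $t$.
Since $\lambda$ is nonincreasing, Lemma~\ref{lem:layer} yields
\[
\bar\eta_{i,i+l}\le C\theta\bigl(\lambda_l+2k^{-1/2}\bigr)\pred{l\le N}.
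\]
Summing over $l$ gives $h\le C_1\theta\sqrt k$.

\emph{The lower bound.} Let $Q=\{L+k+1,\ldots,L+2k\}$. For $t\in Q$, the
variable $w_t$ is a function of $\zeta_k^\infty$, while $s_t$ is a function of
$u_{-2k+1}^0$. Thus
\[
g=\sum_{t\in Q}\pred{w_t>0}Y_t
\]
is $\F_k^\infty$-measurable. At most one indicator is nonzero, so $|g|\le1$,
$\E g^2\le\theta$ and $k\,\E w_0\le1$. Also
\[
G:=\E[g\mid\F_{-\infty}^0]=\theta\,\E w_0\sum_{t\in Q}s_t ,
\]
whence $\E g=0$ and $|G|\le\theta$. Let
$f=(2k)^{-1/2}\sum_{-2k<i\le0}u_i$. By (\ref{eq:sin}),
$\E[fs_t]\ge0.4/\sqrt2$ for each $t\in Q$. Together with
Lemma~\ref{lem:clock}(b), this gives $\nrm G_2\ge\E[fG]\ge c\theta$. Finally,
\[
\rho(k)^2\ge\frac{\E G^2}{\E g^2}\ge c^2\theta,\qquad
4\theta\,\alpha(k)\ge\E[gG]=\E G^2\ge c^2\theta^2 .\qedhere
\]
\end{proof}

\section{Main result: the mixing rates compatible with stationary $\eta$-mixing}
\label{sec:main}
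\begin{thm}\label{thm:main}
Let $(a_k)$ and $(b_k)$ be positive nonincreasing sequences. The following are
equivalent.
\begin{itemize}
\item[(i)] $\sum_ka_k/\sqrt k<\infty$ and $b_k\to0$.
\item[(ii)] Some stationary $\eta$-mixing process satisfies
$\max\{\alpha(k),\rho(k)^2\}\ge a_k$ and $\phi(k)\ge b_k$ for all large $k$.
\item[(iii)] For every $\eps>0$ there is a stationary process on $[0,1]$, each
of whose finite-dimensional laws has a bounded Lebesgue density, such that
$\sup_n\nrm{\Delta_n}_\infty\le1+\eps$ and, for all large $k$,
\[
\alpha(k)\ge a_k,\qquad\rho(k)^2\ge a_k,\qquad\beta(k)\ge b_k .
\]
\end{itemize}
When these hold, the process in (iii) can be chosen with
$I(k)=\psi^*(k)=\infty$ and $\psi'(k)=0$ for every $k$.
\end{thm}

\begin{rem}
For instance, a stationary $\eta$-mixing process can have
$\rho(k)\ge k^{-1/4}(\log k)^{-\gamma}$ for all large $k$ if and only if
$\gamma>\frac12$. Because of the densities, (\ref{eq:conc}) applies to the
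processes in (iii) with the $\ell_1$ metric, and its constant is within a factor
$(1+\eps)^2$ of the one it gives for independent variables.
\end{rem}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Theorem~\ref{thm:stat}.
Assume (i). We stack two families of layers.

For $m\ge m_0$, take the clock layer with $k=2^m$ and
$\theta_m=a_{2^{m-1}}/c_1$. Cauchy condensation gives
$\sum_m2^{m/2}\theta_m<\infty$. Choose $m_0\ge1$ so large that every
$\theta_m<1$ and $C_1\sum_{m\ge m_0}2^{m/2}\theta_m\le\eps/2$.

The sequence $b'_l=b_{\lfloor l/2\rfloor}+1/l$, $l\ge2$, decreases strictly to
zero. For $l\ge l_0$, take the copy layer with lag $l$ and
\[
p_l=8(b'_l-b'_{l+1})/l,\qquad N_l=\lceil\exp(l/p_l)\rceil .
\]
Choose $l_0$ so large that
$\sum_{l\ge l_0}lp_l=8b'_{l_0}\le\min(\eps,1)/2$.

By (\ref{eq:stack}), the stack has $h\le\eps$. If $2^{m-1}\le k\le2^m$ and
$m\ge m_0$, then Lemma~\ref{lem:clocklayer} shows that $\alpha(k)$ and
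$\rho(k)^2$ are at least $c_1\theta_m\ge a_k$.

To bound $\beta(k)$, let $2k\ge l_0$. Consider the events
$\{Y_t^{(l)}\notin\{0,\xi^{(l)}_{t-l}\}\}$ in the copy layers, for $l\ge2k$ and
$k\le t\le l$. Here $\xi^{(l)}_{t-l}$ belongs to the past $\F_{-\infty}^0$ and
$Y_t^{(l)}$ to the future $\F_k^\infty$. Under $J$ these events are null. Under
$\Pi$ they are independent, with probabilities $p_l(1-1/N_l)\ge p_l/2$. Each
$l$ contributes at least $l/2$ of them, so
\[
\beta(k)\ge1-\exp\Bigl(-\frac14\sum_{l\ge2k}lp_l\Bigr)\ge1-e^{-2b_k}\ge b_k
\]
as soon as $b_k\le\frac12$.

For $l\ge\max(k,l_0)$, the pair $(\xi_0^{(l)},Y_l^{(l)})$ alone shows that
$I(k)\ge p_l\log N_l\ge l$, that $\psi^*(k)\ge N_l$, and that $\psi'(k)=0$. Let
$l\to\infty$.

It remains to check the densities. In any layer $Y_t$ is finite-valued and
independent of $\xi_t$. So the law of $n$ consecutive coordinates has a bounded
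density with respect to the product of their marginals. For fixed $n$, this
density equals $1$ in all but finitely many of our layers. Hence $X_1^n$ has a
bounded density with respect to $\calL(X_1)^{\otimes n}$. Finally,
$\calL(X_1)$ is a nonatomic measure on a standard Borel space, so it is
isomorphic modulo null sets to Lebesgue measure on $[0,1]$. Relabeling the
alphabet changes none of the coefficients.
\end{proof}

\section{Applications}\label{sec:app}
\subsection{The central limit theorem}
Ibragimov~\cite{I75} proved the following for a centered, square integrable,
stationary sequence with $\sum_m\rho(2^m)<\infty$. The variance of its $n$th
partial sum, divided by $n$, has a finite limit, and the central limit theorem
holds if this limit is positive. Theorem~\ref{thm:gen} supplies his hypothesis.

\begin{cor}
If $X$ is stationary and $\eta$-mixing and $\E f(X_1)^2<\infty$, then
$n^{-1/2}\sum_{i\le n}(f(X_i)-\E f(X_i))$ converges in law to a centered,
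possibly degenerate, normal distribution.
\end{cor}

The usual bound $\rho\le2\sqrt\phi$ would not give this, since by
Theorem~\ref{thm:main} the decay of $\phi$ can be arbitrarily slow.

\subsection{Time reversal}
Remark~5.4 of~\cite{K06} shows that permuting the coordinates can change
$\nrm{\Delta_n}_\infty$ from $2$ to $n$. It is also classical that
$\phi$-mixing is not symmetric in time~\cite{KO76}. The stationary process
constructed in Theorem~\ref{thm:main} shows the largest possible asymmetry.
Read forward, it has $\nrm{\Delta_n}_\infty\le1+\eps$. Read backward, as
$(X_n,\ldots,X_1)$, it has $\nrm{\Delta_n}_\infty=n$ for every $n>l_0$. Indeed,
in the copy layer of lag $n-1$, distinct nonzero values of $Y_n$ force distinct
values of $\xi_1$. The first row of the reversed matrix therefore consists of
ones.

\subsection{Rates that imply $\eta$-mixing}
By Samson's estimate, summability of any one of $\phi$, $\psi$, $\psi^*-1$ and
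$1-\psi'$ implies $\eta$-mixing. Stacking layers shows that this criterion
cannot be relaxed.

\begin{thm}
Let $(a_k)$ be positive and nonincreasing.
\begin{itemize}
\item[(a)] If $\sum_ka_k=\infty$, there is a stationary process with
$\psi(k)\le a_k$ for all $k$ that is not $\eta$-mixing.
\item[(b)] In every case there is a stationary process with
$\alpha(k),\beta(k),\rho(k),I(k)\le a_k$ for all $k$ that is not $\eta$-mixing.
\end{itemize}
\end{thm}
\begin{proof}
Fix a lag $l$ and numbers $0\le\delta\le\frac12$ and $0<q\le1/(2l)$. Let the
$\xi_t$ be Bernoulli($q$), and let $Y_t$ be a sign with conditional mean
$\delta v_t$, where
\[
v_t=\pred{\xi_{t-l}=1,\ \xi_{t-l+1}=\cdots=\xi_{t-1}=0}.
\]
Given $X_1$, the probability that $Y_{l+1}=1$ is
$\frac12(1+\delta\xi_1(1-q)^{l-1})$. Hence
\begin{equation}\label{eq:row1}
\bar\eta_{1j}\ge\delta/4\qquad(2\le j\le l+1).
\end{equation}
If $k>l$, then $\F_{-\infty}^0$ and $\F_k^\infty$ are independent. Given
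$\F_{-\infty}^0$, the law of $X_1^\infty$ has density
$\prod_{t=1}^l(1+\delta Y_tv_t)$ with respect to a fixed law, the one in which
$Y_1,\ldots,Y_l$ are replaced by independent fair signs. At most one of
$v_1,\ldots,v_l$ is nonzero. So the density $r=dJ/d\Pi$ of the pair
$\F_{-\infty}^0,\F_1^\infty$ satisfies
\[
|\log r|\le\log\frac{1+\delta}{1-\delta}\le3\delta .
\]
All of $v_1,\ldots,v_l$ vanish outside a past event of probability at most
$lq$. Consequently $\chi^2:=\int r^2\,d\Pi-1$ tends to $0$ as $q\to0$.

Decreasing $(a_k)$ if necessary, we may assume that $a_k\le1$ and $a_k\to0$,
with the series still divergent in case (a).

(a) Stack the layers with $l=2^m$ and $\delta_m=(a_{2^m}-a_{2^{m+1}})/6$, for
$m\ge0$. Only those with $2^m\ge k$ contribute at gap $k$, so
$\psi(k)\le e^{a_k/2}-1\le a_k$. By (\ref{eq:stack}) and (\ref{eq:row1}),
\[
h\ge\frac18\sum_m2^m\delta_m\ge\frac1{96}\sum_m2^ma_{2^m}=\infty .
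\]

(b) Stack one layer for each $l\ge1$, with $\delta=\frac12$ and with $q$ so
small that $\chi^2\le2^{-l-1}a_l^2$. The quantity $1+\chi^2$ is multiplicative
over independent layers. At gap $k$ the stack therefore has
$\chi^2\le e^{a_k^2/2}-1\le a_k^2$. Cauchy--Schwarz gives
$\alpha,\beta,\rho\le\chi$, and Jensen's inequality gives $I\le\chi^2$. Yet
$\bar\eta_{1j}\ge\frac18$ for all $j>1$.
\end{proof}

\section{Discussion}\label{sec:disc}
These results mark out the range of (\ref{eq:conc}). Read as a lower bound,
Theorem~\ref{thm:gen} says that
\[
\sup_n\nrm{\Delta_n}_\infty\ge1+\sup_k\sqrt k\,
\max\bigl\{\sqrt2\,\alpha(k),\ \rho(k)^2/34\bigr\}.
\]
No estimate of the $\bar\eta_{ij}$, however careful, can make the constant in
(\ref{eq:conc}) bounded for a process that mixes more slowly than this allows.
On the other hand, by Theorem~\ref{thm:main}, the hypothesis of (\ref{eq:conc})
is not contained in any hypothesis that prescribes a decay rate for $\beta$ or
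$\phi$.

We leave two questions open. Our stationary examples use an uncountable
alphabet, in order to keep the scales independent, and we do not know whether
the same rates can be reached on a finite one. Also, we have considered only
coefficients that compare a past with a future. We do not know whether
$\eta$-mixing implies the interlaced condition $\rho^*(k)\to0$ of~\cite{B05}.

\appendix
\section{Two conjectures on the matrix $\Delta_n$}
Let $\Gamma_n$ be Samson's matrix, the entrywise square root of $\Delta_n$.
Remark~5.5 of~\cite{K06} conjectures that $\nrm{\Gamma_n}_2$ can stay bounded
while $\nrm{\Delta_n}_\infty$ does not. This is impossible. The operator norm
of $\Gamma_n$ is at least the Euclidean length of each row, so
$\nrm{\Delta_n}_\infty\le\nrm{\Gamma_n}_2^2$.

Call $(h_{ij})_{1\le i<j\le n}$ \emph{admissible} if its entries lie in $[0,1]$
and are nonincreasing in $j$. Remark~5.6 of~\cite{K06} conjectures that every
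admissible array is the array $(\bar\eta_{ij})$ of some measure on words of
length $n$. This was proved in~\cite{K08} with an alphabet of $2^{n-1}$
letters, and Remark~2.8 there judges a bounded alphabet unlikely to suffice.

\begin{thm}
For every $n$, every admissible array is realized on an alphabet of six
letters. Two letters do not suffice for $n=3$.
\end{thm}
\begin{proof}
Given numbers $b_{it}\in[0,1]$, let $\nu_{ij}^\pm$ be the law of independent
signs with means $\pm b_{it}$, $j\le t\le n$. Choose
$b_{in},b_{i,n-1},\ldots$ in turn so that $\TV{\nu^+_{ij}-\nu^-_{ij}}=h_{ij}$.
This is possible by continuity, since the distance equals $h_{i,j+1}$ at
$b_{ij}=0$ (with $h_{i,n+1}=0$) and equals $1$ at $b_{ij}=1$. The uniform law
is obtained from $\nu_{ij}^\pm$ by reversing the means on a uniformly random
set of coordinates. Each reversal moves the law by at most $h_{ij}$, and the
empty one does not move it. So the uniform law is within $(1-2^{-n})h_{ij}$ of
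each $\nu^\pm_{ij}$.

Let $\xi_1,\ldots,\xi_n$ be i.i.d., equal to $\pm1$ with probability $q/2$ each
and to $0$ otherwise. Take $q\in(0,1)$ so small that $nq\le2^{-n}h_{ij}$ for
every positive entry. The \emph{owner} of time $t$ is the least $i<t$ with
$\xi_i\ne0$ and $h_{it}>0$. Given $\xi$, let the $Y_t$ be independent signs,
with mean $\xi_ib_{it}$ if $t$ has owner $i$ and mean $0$ if it has none. Put
$X_t=(\xi_t,Y_t)$.

Fix $i<j$ and $X_1^{i-1}$. The value of $Y_i$ does not affect the conditional
law of the future. The times in $[j,n]$ that are not owned by an index below
$i$ form an interval $[j',n]$. The value of $\xi_i$ affects only the outputs at
those $t\in[j',n]$ with $h_{it}>0$. If there are no such times, it has no
effect. Otherwise, the laws of $X_j^n$ for $\xi_i=1$ and $\xi_i=-1$ are at
distance exactly $h_{ij'}\le h_{ij}$. If $\xi_i=0$, the outputs in question are
uniform unless some later $\xi_t$ is nonzero. The resulting law is thus within
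$nq+(1-2^{-n})h_{ij'}\le h_{ij}$ of the other two. For
$\xi_1=\cdots=\xi_{i-1}=0$ we have $j'=j$, and so $\bar\eta_{ij}=h_{ij}$.

For the last claim, suppose that a measure on $\{0,1\}^3$ has $\bar\eta_{12}=1$
and $\bar\eta_{13}=0$. Then $X_1$ is nonconstant, independent of $X_3$, and
determined by $(X_2,X_3)$. It follows that $X_2=X_1\oplus u(X_3)$ for some
function $u$. If $u(X_3)$ is constant, then $\bar\eta_{23}=0$, and otherwise
$\bar\eta_{23}=1$. The admissible value $h_{23}=\frac12$ never occurs.
\end{proof}

\end{document}
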